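# COMPACT DOMAINS WITH CLOSED AND ASYMPTOTICALLY COMPACT CONES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A multiplier rule of Rodríguez-Marín and Alonso requires the cone generated by the domain at the minimizer to be closed and asymptotically compact. We study the compact subsets of a normed space that have this property at every point. If such a set has finite topological dimension $n$, it contains a bi-Lipschitz copy of the $n$-cube and is a countable union of bi-Lipschitz copies of subsets of $\mathbb R^{n+1}$. Its Hausdorff dimension therefore lies in $[n,n+1]$, and every value occurs. A compact metrizable space embeds in a set with this property if and only if it is a countable union of finite-dimensional compact sets.

**Key words:** Asymptotically compact cone, sharp solution, Lipschitz selection, topological dimension, Hausdorff dimension.

**RESUMEN**

Estudiamos los compactos de un espacio normado que generan, desde cada uno de sus puntos, un cono cerrado y asintóticamente compacto. Si su dimensión topológica es $n<\infty$, contienen una copia bilipschitziana del cubo de dimensión $n$ y su dimensión de Hausdorff no supera $n+1$. Caracterizamos también, salvo homeomorfismo, sus subespacios compactos.

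MSC: 49J53, 90C31, 54F45, 28A78

## 1. INTRODUCTION AND NOTATION

Jahn-Rauh (1997) and Götz-Jahn (2000) used contingent epiderivatives to obtain optimality conditions for set-valued problems on a convex domain $M$. Rodríguez-Marín and Alonso, in *Pseudoconvexity in set-valued optimization*, treat the problem

$$\min F(x)\quad\text{subject to}\quad G(x)\cap(-K_Z)\neq\emptyset,\quad x\in M,\tag{1}$$

where $F$, $G$ are set-valued maps and $K_Z$ is an ordering cone. Besides their assumptions on $F\times G$, they impose at the minimizer $x$ the following substitute for the convexity of $M$:

$$L_x=\operatorname{cone}(M-x)\ \text{ is closed and asymptotically compact.}\tag{2}$$

Convexity is available wherever the minimizer happens to lie. So we ask: **what can a domain look like if (2) holds at every one of its points?**

For convex sets in finite dimension the answer is classical. A compact convex set all of whose cones $L_x$ are closed is a polytope (Klee (1959)). The analogous question for pseudoconvexity was studied by Borwein-O'Brien (1976) and Borwein (1978). We know of no earlier study of (2) at all the points of a nonconvex set. The class is large: it contains fractals, curves with no smooth subarc, and infinite-dimensional compact sets. Nevertheless, we prove that each compact member satisfies

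$$\dim M\le \dim_H M\le \dim M+1,$$

where $\dim$ is the topological dimension and $\dim_H$ is the Hausdorff dimension. Neither half of (2) gives any such upper bound on its own.

Two lines of earlier work have related conclusions. Hieronymi-Miller (2020) show that topological and metric dimensions agree on a closed subset of $\mathbb R^d$ that does not define the integers over the real field. Our sets need not satisfy that hypothesis, since their Hausdorff dimension need not be an integer. The projection theorems of Mañé (1981) and Barański-Gutman-Śpiewak (2023) start from a bound on a metric dimension, and the latter give pointwise Hölder inverses almost everywhere. Under (2) we obtain a pointwise Lipschitz estimate from the topological dimension alone.

Section 2 shows that linear problems on these domains share several properties of linear programs, and constructs Lipschitz sections of linear-fractional maps. Section 3 proves the dimension theorem, in a form that allows (2) to fail on a small set. It then identifies the compact spaces that embed in such domains, and ends with examples showing that the bounds are sharp. We do not classify the domains themselves up to homeomorphism.

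Throughout, $X$ and $Z$ are real normed spaces, $\mathcal L(X,Z)$ is the space of continuous linear maps, and $M\subset X$ is nonempty and compact. We write $\operatorname{cone}(S)=\{\lambda y:\lambda\ge0,\ y\in S\}$. A cone is asymptotically compact if its intersection with the unit ball is relatively compact. Hence (2) says exactly that

$$D_x=\left\{\frac{y-x}{\|y-x\|}: y\in M,\ y\ne x\right\}$$

is compact. A closed bounded set satisfying (2) at one point is automatically compact. Example 3.5 explains why we leave out unbounded sets.

**Definition 1.1.** Let $N(M)$ be the set of points of $M$ at which (2) fails. We call $M$ *secant compact* if $N(M)=\emptyset$.

Since $M$ is compact, (2) holds at $x$ if and only if, whenever $y_i\to x$ in $M\setminus\{x\}$, some subsequence of $(y_i-x)/\|y_i-x\|$ converges to a point of $D_x$. In finite dimension this means that every ray of the contingent cone at $x$, drawn from $x$, meets $M$ again.

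**Definition 1.2.** a) A *Lipschitz $m$-cell* is a bi-Lipschitz image of $[0,1]^m$.

b) A *fractional map* is a map $P=a/b$, where $a:X\to Z$ and $b:X\to\mathbb R$ are continuous and affine. We consider it on $M_b=\{y\in M:b(y)>0\}$.

c) A *test space* is a closed separable subspace $W$ of $X^*$ that separates the points of $M$. We denote by $W_0$ a countable dense subset of $W$.

Test spaces exist by the Hahn-Banach theorem, because $M-M$ is separable. They can be chosen to contain any given finite set of functionals.

The packing dimension $\dim_P S$ is the infimum of the numbers $s\geq 0$ such that $S$ is a countable union of sets of upper box dimension at most $s$. One has $\dim\le\dim_H\le\dim_P$. We use the following facts about separable metrizable spaces (see Engelking (1978)):

- A countable union of closed sets of dimension at most $n$ has dimension at most $n$ (the sum theorem).
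- A union of $m$ zero-dimensional sets has dimension less than $m$.
- A subset of $\mathbb R^m$ has dimension $m$ if and only if it has an interior point.
- A space of dimension $n$ embeds in $\mathbb R^{2n+1}$.

## 2. SHARP SOLUTIONS AND LIPSCHITZ SECTIONS

For $\ell\in X^*$, $A\in\mathcal L(X,Z)$ and $t\in A(M)$, consider the linear case of (1):

$$\min \ell(y)\quad\text{subject to}\quad Ay=t,\quad y\in M.\tag{3}$$

A unique solution of a linear program remains a solution under small changes of the objective (Mangasarian (1979)). Condition (2) gives the same stability without convexity, together with an exact penalty. It enters through compactness of the directions, as it does in Proposition 3.2 of Rodríguez-Marín and Alonso.

**Proposition 2.1.** Let (2) hold at $x\in M$. Whenever $x$ is the unique solution of a problem (3), there is $k\in\mathbb N$ such that

$$\ell(y-x)+k\|A(y-x)\|\ge \tfrac1k\|y-x\|\quad\text{for all }y\in M.\tag{4}$$

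If $X$ is finite-dimensional, this property of $x$ is equivalent to (2).

**Proof.** The sets $U_k=\{d\in D_x:\ell(d)+k\|Ad\|>1/k\}$ are relatively open and increase with $k$. Let $d=(y-x)/\|y-x\|\in D_x$. If $Ad\neq0$, then $d$ lies in some $U_k$. If $Ad=0$, then $y$ is feasible, so $\ell(d)>0$ and again $d$ lies in some $U_k$. By compactness $D_x=U_k$ for some $k$, which gives (4).

Now let $X$ be finite-dimensional and let (2) fail. Take $d\in\operatorname{cl}(D_x)\setminus D_x$. Let $A$ be the quotient map onto $X/\mathbb Rd$, let $t=Ax$, and choose $\ell$ with $\ell(d)=-1$. Every feasible point has the form $x-sd$ with $s\ge0$, so $x$ is the unique solution. But (4) would give, by continuity, $-1=\ell(d)+k\|Ad\|\ge1/k$. □

The next fact is standard.

**Proposition 2.2.** Let $W$ be a test space and let $S\subset M$ be nonempty and compact. The functionals in $W$ with a unique minimizer on $S$ are dense in $W$.

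**Proof.** The function $\ell\mapsto-\min_S\ell$ is convex and continuous on the separable Banach space $W$. By Mazur's theorem (see Phelps (1993)), it has a unique subgradient at each point of a dense set. Every minimizer $y$ of $\ell$ on $S$ gives the subgradient $\varphi\mapsto-\varphi(y)$ at $\ell$. Different minimizers give different subgradients, because $W$ separates points. □

We now select one sharp solution in each fibre of a fractional map. Grouping points by their constants to obtain Lipschitz pieces is a classical device in the theory of contingents (Saks (1937), Chapter IX). Here the pieces reach every fibre that avoids $N(M)$.

**Theorem 2.3.** Let $P=a/b$ be a fractional map. There are countably many compact sets $E_j\subset M_b$ such that $P$ is bi-Lipschitz on each $E_j$ and

$$P(M_b)=P(M_b\cap N(M))\cup\bigcup_jP(E_j).$$

**Proof.** Let $W$ be a test space containing the linear part $b_0$ of $b$. For $\ell\in W_0$ and $k\in\mathbb N$, let $E(\ell,k)$ be the set of $x\in M$ such that $b(x)\ge1/k$ and

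$$\ell(y-x)+k\|a(y)-b(y)P(x)\|\ge\tfrac1k\|y-x\|\quad\text{for all }y\in M.\tag{5}$$

This set is compact. The map $P$ is Lipschitz on it, since $M$ is bounded and $b\ge1/k$ there. For $x,y\in E(\ell,k)$, add (5) to the same inequality with $x$ and $y$ exchanged. We obtain

$$\tfrac2k\|y-x\|\le k\,(b(x)+b(y))\,\|P(y)-P(x)\|.$$

As $b$ is bounded on $M$, the map $P$ is bi-Lipschitz on $E(\ell,k)$.

Let $t\in P(M_b)\setminus P(M_b\cap N(M))$. The set

$$S=\{y\in M:a(y)=b(y)t\}$$

is compact; note that we keep its points with $b\le0$. Let $y^*$ maximize $b$ on $S$, so that $b(y^*)>0$. By Proposition 2.2 there is $\ell'\in W$ with a unique minimizer $x$ on $S$ and with

$$\|\ell'+b_0\|\operatorname{diam}M<b(y^*).$$

Since $\ell'(x-y^*)\le0$,

$$b(x)=b(y^*)+(\ell'+b_0)(x-y^*)-\ell'(x-y^*)>0.$$

Thus $x\in M_b$ and $P(x)=t$. In particular $x\notin N(M)$.

The affine map $y\mapsto a(y)-b(y)t$ vanishes at $x$, so it equals $A(y-x)$ for some $A\in\mathcal L(X,Z)$. Proposition 2.1 gives (4) for $\ell'$, $A$ and some $k'$. Choose $\ell\in W_0$ with $\|\ell-\ell'\|\le1/(2k')$, and an integer $k\ge\max\{2k',1/b(x)\}$. Then $x\in E(\ell,k)$, so $t\in P(E(\ell,k))$. □

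In particular, a set-valued map with secant compact graph has a Lipschitz selection on each of countably many compact sets covering its domain. We also obtain a nonconvex counterpart of parametric linear programming. It needs no constraint qualification, and $Z$ may be infinite-dimensional.

**Proposition 2.4.** Let $M$ be secant compact and let $A\in\mathcal L(X,Z)$. Each point of an open dense subset of $X^*\times A(M)$ has a neighbourhood $U\times V$ with the following property. There are $k\in\mathbb N$ and a Lipschitz map $s:V\to M$ such that, for all $(\ell,t)\in U\times V$, the point $x=s(t)$ is the unique solution of (3) and satisfies (4).

**Proof.** It suffices to find a nonempty open set $U\times V$ with this property inside any nonempty open set $U_0\times V_0$. Take a test space $W$ that meets $U_0$, and use the sets $E(\ell,k)$ above with $a=A$ and $b=1$.

By Propositions 2.2 and 2.1, and the approximation at the end of the last proof, the compact sets $A(E(\ell,k))$ with $\ell\in W_0\cap U_0$ cover $V_0$. By Baire's theorem one of them, say $A(E(\ell_1,k_1))$, contains a nonempty relatively open set $V\subset V_0$.

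Let $s$ be the inverse of $A|_{E(\ell_1,k_1)}$ on $V$, and let $U=\{\ell\in U_0:\|\ell-\ell_1\|<1/(2k_1)\}$. Then (5) gives (4) with $k=2k_1$, and (4) gives uniqueness. □

## 3. NECESSARY CONDITIONS ON THE DOMAIN

We can now prove the main result. Fractional maps are needed even for its conclusions about linear maps, because they record which affine subspaces through a given point meet $M$ again.

**Theorem 3.1.** Let $M\subset X$ be compact, let $m\ge1$ be an integer, and suppose that $\dim_PN(M)<m$. The following are equivalent:

a) $\dim M<m$.

b) $M$ contains no Lipschitz $m$-cell.

c) $P(M_b)$ has empty interior for every fractional map $P=a/b$ with values in $\mathbb R^m$.

When these conditions hold, we also have:

d) For each $x\in M\setminus N(M)$, there is an open dense set of maps $A\in\mathcal L(X,\mathbb R^m)$ such that, for some $k=k(x,A)$,

$$\|y-x\|\le k\|A(y-x)\|\quad\text{for all }y\in M.\tag{6}$$

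e) $M\setminus N(M)$ is covered by countably many compact subsets of $M$, each of which a continuous linear map sends bi-Lipschitzly onto a nowhere dense subset of $\mathbb R^m$. Moreover $\dim_PM\le m$.

**Proof.** a) ⇒ b). A Lipschitz $m$-cell has dimension $m$.

b) ⇒ c). The set $M_b\cap N(M)$ is a countable union of sets of upper box dimension less than $m$, on each of which $b$ is bounded away from zero. The map $P$ is Lipschitz on each of these sets. Their images have upper box dimension less than $m$, and so are nowhere dense.

If $P(M_b)$ had an interior point, Theorem 2.3 and Baire's theorem would give an index $j$ for which the compact set $P(E_j)$ contains a cube. The preimage of that cube in $E_j$ would be a Lipschitz $m$-cell.

c) ⇒ a). This step is Nöbeling's classical criterion by coordinate projections, and it holds for any compact set. We include the argument because $X$ may be infinite-dimensional.

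A sequence of functionals separating the points of $M$ gives an embedding $\Phi:M\to\mathbb R^{\mathbb N}$. For each $m$-element set $J\subset\mathbb N$, the projection $\Phi_J(M)$ is compact and, by c), nowhere dense. By Baire's theorem there is $s\in\mathbb R^{\mathbb N}$ such that

$$s_J+q\notin\Phi_J(M)\quad\text{for all such }J\text{ and all }q\in\mathbb Q^J.$$

So every point of $\Phi(M)-s$ has fewer than $m$ rational coordinates.

Consider the sequences with exactly $i$ rational coordinates. Fixing the positions and values of these coordinates splits this set into countably many relatively closed pieces, each homeomorphic to $(\mathbb R\setminus\mathbb Q)^{\mathbb N}$. The set is therefore zero-dimensional. Taking the union over $i=0,\dots,m-1$ gives a).

c) ⇒ d). Fix $x\in M\setminus N(M)$ and a test space $W$, and regard $W^m$ as a subspace of $\mathcal L(X,\mathbb R^m)$. For $\varphi\in W_0$ and $i\in\mathbb N$, put

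$$O(\varphi,i)=\{A\in W^m: A(y-x)\ne0\text{ whenever }y\in M\text{ and }\varphi(y-x)\ge1/i\}.$$

This set is open by compactness. To see that it is dense, take $A\in W^m$ and apply c) to

$$P(y)=\frac{A(y-x)}{\varphi(y-x)}.$$

This map omits arbitrarily small vectors $t\in\mathbb R^m$. For each of them, the map $v\mapsto Av-\varphi(v)t$ belongs to $O(\varphi,i)$.

By Baire's theorem, the intersection of all the sets $O(\varphi,i)$ is dense in $W^m$. Every $y\in M\setminus\{x\}$ satisfies $\varphi(y-x)\ge1/i$ for some $\varphi$ and $i$. Hence a map in the intersection has no zero on the compact set $D_x$, and it satisfies (6).

The set of maps satisfying (6) for some $k$ is clearly open. It is dense in $\mathcal L(X,\mathbb R^m)$, because $W$ can be chosen to contain the components of any given map.

c) ⇒ e). Fix $W$. For $A\in W_0^m$ and $k\in\mathbb N$, let $C(A,k)$ be the set of points $x\in M$ satisfying (6). These countably many sets are compact. They cover $M\setminus N(M)$, by the openness and density in $W^m$ just proved. The map $A$ is bi-Lipschitz on $C(A,k)$, and the image is nowhere dense by c). Each $C(A,k)$ thus has upper box dimension at most $m$. Since $\dim_PN(M)<m$, we get $\dim_PM\le m$. □

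**Corollary 3.2.** a) Let $M$ be secant compact with $\dim M=n<\infty$. Then $M$ contains a Lipschitz $n$-cell and is a countable union of bi-Lipschitz copies of compact nowhere dense subsets of $\mathbb R^{n+1}$. In particular,

$$n\le\dim_HM\le\dim_PM\le n+1.$$

b) An infinite-dimensional secant compact set contains Lipschitz cells of every dimension.

c) Let $M$ be any compact subset of a normed space, and let $m$ be an integer with $\dim M<m<\dim_HM$. Then (2) fails on a set of packing dimension at least $m$.

**Proof.** For a), apply Theorem 3.1 with $m=n+1$ and, if $n\geq1$, with $m=n$. For b), apply it with every $m$. In c), the inequality $\dim_PN(M)<m$ would give $\dim_HM\le m$. □

For instance, the pseudo-arc is one-dimensional and contains no arc. So no homeomorphic copy of it, in any normed space, is secant compact. It can still lie inside a secant compact set. The next theorem determines which compact spaces can, and how much dimension must be added in the worst case.

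We will use the following observation. If $Q\subset\mathbb R^d$ is a cube and $M$ is compact, then

$$\partial Q\subset M\subset Q\quad\Longrightarrow\quad M\text{ is secant compact}.\tag{7}$$

Indeed, a ray from $x\in M$ that meets $Q\setminus\{x\}$ also meets $\partial Q\setminus\{x\}$. So $L_x$ is the polyhedral cone $\operatorname{cone}(Q-x)$.

**Theorem 3.3.** Let $C$ be a nonempty compact metrizable space.

a) $C$ embeds in a secant compact set if and only if it is a countable union of finite-dimensional compact sets. In that case, the secant compact set can be taken in any prescribed infinite-dimensional Banach space.

b) If $\dim C=n<\infty$, then $C$ embeds in a secant compact set of dimension $2n$. For every $n$ there is an $n$-dimensional $C$ for which no smaller dimension is possible.

**Proof.** a) Let $M$ be secant compact, let $W$ be a test space and let $x\in M$. The members of $W_0$ have no common zero on $D_x$. By compactness, the same is true of finitely many of them. So $x$ satisfies (6) for some $m$, some $A\in W_0^m$ and some $k$. The corresponding sets $C(A,k)$ are countably many finite-dimensional compact sets covering $M$. This proves necessity.

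For sufficiency, write $C=\bigcup_{j\ge1}C_j$ with the $C_j$ increasing, nonempty, compact and finite-dimensional. Put $C_0=\emptyset$ and fix a compatible metric $\rho\le1$. By the embedding theorem and Tietze's theorem, there are continuous maps $g_j:C\to\mathbb R^{d_j}$ that are injective on $C_j$.

Let $X$ be an infinite-dimensional Banach space. It contains a basic sequence (see Lindenstrauss-Tzafriri (1977)). Split this sequence into consecutive blocks spanning subspaces $X_j$ of dimension $d_j+1$. Every vector in the closed span has a unique expansion $z=\sum z_j$ with $z_j\in X_j$, and $\|z_j\|\le c\|z\|$ for a fixed constant $c$. Put $V_j=X_1+\dots+X_j$ and

$$\Gamma=\Big\{\sum z_j:\ \|z_1\|\le\tfrac12,\ \ \|z_{j+1}\|\le\|z_j\|^2\text{ for all }j\Big\}.$$

Identify $X_j$ with $\mathbb R^{d_j+1}$ and let $h_j=(g_j,1)/\|(g_j,1)\|$. This map is still injective on $C_j$. For $p\in C$ define

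$$r_1(p)=\tfrac14,\qquad r_{j+1}(p)=\tfrac12\,r_j(p)^2\rho(p,C_j),\qquad f(p)=\sum_jr_j(p)h_j(p).$$

The series converges uniformly, and $f(C)\subset\Gamma$. If $p\in C_j\setminus C_{j-1}$, then exactly the first $j$ blocks of $f(p)$ are nonzero. So $f(p)$ determines $j$ and $h_j(p)$, and $f$ is an embedding.

At such a point $z=f(p)$ we have the strict inequalities $\|z_1\|<1/2$ and $\|z_{i+1}\|<\|z_i\|^2$ for $i\le j$. Hence $\Gamma$ contains a neighbourhood of $z$ in $V_{j+1}$.

Write $C$ as the union of a sequence of compact sets $K_i$, each contained in some $C_j\setminus C_{j-1}$, where $j=j(i)$. For each $i$, choose finitely many convex polytopes in $\Gamma\cap V_{j+1}$ whose interiors relative to $V_{j+1}$ cover $f(K_i)$. We require each of them to meet $f(K_i)$ and to have diameter less than $1/i$. Let $M$ be the union of $f(C)$ and all these polytopes. Every neighbourhood of $f(C)$ contains all but finitely many of the polytopes, so $M$ is compact.

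We check (2) at $z\in M$ by the criterion following Definition 1.1. Suppose first that $z\notin f(C)$. A sequence in $M\setminus\{z\}$ tending to $z$ has a subsequence in a single polytope $Q$, and $z\in Q$. Its directions lie in the set of unit vectors of $\operatorname{cone}(Q-z)$, which is a compact subset of $D_z$.

Suppose now that $z=f(p)$ with $p\in C_j\setminus C_{j-1}$. For $y\in M\subset\Gamma$ we have $\|y_{i+1}\|\le\|y_i\|/2$ for all $i$. Since $z\in V_j$,

$$\operatorname{dist}(y-z,V_{j+1})\le\sum_{i\ge j+2}\|y_i\|\le2\|y_{j+1}\|^2\le2c^2\|y-z\|^2.$$

So the directions of any sequence tending to $z$ have a subsequence converging to a unit vector of the finite-dimensional space $V_{j+1}$. This vector belongs to $D_z$, because $M$ contains a neighbourhood of $z$ in $V_{j+1}$.

b) Embed $C$ in a cube $Q\subset\mathbb R^{2n+1}$. The set $C\cup\partial Q$ has dimension $2n$ by the sum theorem, and is secant compact by (7).

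For the lower bound we may assume $n\ge1$. Let $C$ be the $n$-dimensional universal Menger compactum. Each of its nonempty open subsets contains a copy of every $n$-dimensional compact metrizable space. By the van Kampen-Flores theorem, the $n$-skeleton of the $(2n+2)$-simplex does not embed in $\mathbb R^{2n}$ (see Engelking (1978), Section 1.11). So no nonempty open subset of $C$ embeds in $\mathbb R^{2n}$.

If $C$ were contained in a secant compact set of dimension less than $2n$, Theorem 3.1 e) would cover it by countably many compact sets that embed in $\mathbb R^{2n}$. By Baire's theorem one of them would contain a nonempty open subset of $C$, a contradiction. □

Thus infinite-dimensional secant compact sets exist, but by Baire's theorem none contains a Hilbert cube. Likewise, no one-dimensional secant compact set contains the Menger curve.

**Example 3.4.** The conclusions of Corollary 3.2 a) are sharp.

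a) Given $s\in[n,n+1]$, take a nonempty compact nowhere dense set $T\subset[0,1]$ with $\dim_HT=s-n$. By (7), the set

$$M=\partial\big([0,1]^{n+1}\big)\cup\big(T\times[0,1]^n\big)$$

is secant compact. It has $\dim M=n$ and $\dim_HM=s$. In the same way, every compact nowhere dense subset of $\mathbb R^{n+1}$ lies in an $n$-dimensional secant compact set.

b) Let $u:[0,1]\to[1,2]$ be decreasing, with a dense set of jumps. Then $g(t)=\int_t^1u$ is convex. Let $M$ be the boundary of

$$R=\{(t,v):|t|\le1,\ |v|\le g(|t|)\}.$$

The contingent rays of this simple closed curve are its one-sided tangents. By convexity of $g$, each has an initial segment in $R$. The last point of the ray in $R$ is then another point of $M$, so $M$ is secant compact. Its corners are dense, so it contains no regular $C^1$ arc. Hence "Lipschitz cell" cannot be replaced by "$C^1$ cell".

**Example 3.5.** Both halves of (2) are needed, and so is boundedness.

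a) Every cone in $\mathbb R^d$ is asymptotically compact. A Cantor set of positive volume in $\mathbb R^d$ has topological dimension $0$ and Hausdorff dimension $d$.

b) Let $1<p<\infty$ and $M=\{\mathbf 1_{[0,t]}:0\le t\le1\}\subset L^p[0,1]$. As $t'\to t$, the normalized differences have norm one and tend to zero in measure. They have no convergent subsequence, so every $D_x$, and hence every $L_x$, is closed. Distances in $M$ equal $|t-t'|^{1/p}$. Thus $M$ is an arc of Hausdorff dimension $p$ that contains no Lipschitz $1$-cell.

c) Let $T\subset\mathbb R$ be closed, nowhere dense and $1$-periodic, with measure greater than $1/2$ in $[0,1]$. Take a ray in the plane that is not parallel to an axis. Each of its two coordinates lies in $T$ for a set of parameters of asymptotic density greater than $1/2$. So the ray meets $T\times T$ arbitrarily far out.

It follows that the union of $T\times T$ and its rotation by $\pi/4$ generates the cone $\mathbb R^2$ from every point. This closed unbounded set satisfies (2) everywhere, but it is zero-dimensional and has positive area.

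**Example 3.6.** The bound in Corollary 3.2 c) is attained for every $m\ge1$. We use a version of the classical Cantor sets that meet every line through a cube.

Let $q=2^{m+1}$, and let $\nu$ be a bijection from $\{-1,1\}^m$ onto $\{0,\dots,2^m-1\}$. Put

$$S=\Big\{\sum_{k\ge1}\big(k2^{-k}\varepsilon_k,\ q^{-k}\nu(\varepsilon_k)\big):\varepsilon_k\in\{-1,1\}^m\Big\}\subset\mathbb R^m\times\mathbb R.$$

The last coordinate determines the sequence $(\varepsilon_k)$, so $S$ is a Cantor set. It is covered by $2^{mk}$ sets of diameter $O(k2^{-k})$, so its upper box dimension is at most $m$.

We claim that $S$ meets the line $\{(u,v):u+v\theta=w_0\}$ whenever $\|\theta\|_\infty\le1$ and $\|w_0\|_\infty\le1$. Recursively, let $\varepsilon_k$ be the vector of signs of $w_{k-1}$, with the sign of zero taken as $1$, and put

$$w_k=w_{k-1}-k2^{-k}\varepsilon_k-q^{-k}\nu(\varepsilon_k)\theta.$$

If $\|w_{k-1}\|_\infty\le2k2^{-k}$, then $\|w_{k-1}-k2^{-k}\varepsilon_k\|_\infty\le k2^{-k}$. Since $q^{-k}\nu(\varepsilon_k)\le2^{-k}$, induction gives $\|w_k\|_\infty\le(k+1)2^{-k}\to0$. This proves the claim.

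Let $S'$ be the union of the images of $S$ under permutations of the coordinates. By the claim, $S'$ meets every line that meets $Q=[-\frac12,\frac12]^{m+1}$. Let $\delta=\operatorname{diam}(S'\cup Q)$. Cover the sphere of radius $\delta+2$ about the origin by finitely many translates of $Q$, and let $S''$ be the union of the corresponding translates of $S'$.

A ray starting in the unit ball crosses this sphere at distance at least $\delta+1$ from its initial point. Its line meets $S''$ within distance $\delta$ of the crossing. So the ray itself meets $S''$, at a point other than its initial point.

Finally, let $T$ be a Cantor set of positive volume in the unit ball, and let $M=T\cup S''$. Then $\dim M=0$ and $\dim_HM=m+1$. For $x\in T$ we have $L_x=\mathbb R^{m+1}$, so $N(M)\subset S''$. Together with Corollary 3.2 c), this gives $\dim_PN(M)=m$.

## REFERENCES

BARAŃSKI, K., Y. GUTMAN and A. ŚPIEWAK (2023): "Regularity of almost-surely injective projections in Euclidean spaces", arXiv:2301.11918.

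BORWEIN, J.M. (1978): "Tangent cones, starshape and convexity", **International Journal of Mathematics and Mathematical Sciences**, 1, 459-477.

BORWEIN, J.M. and R. O'BRIEN (1976): "Tangent cones and convexity", **Canadian Mathematical Bulletin**, 19, 257-261.

ENGELKING, R. (1978): "Dimension Theory", North-Holland, Amsterdam.

GÖTZ, A. and J. JAHN (2000): "The Lagrange multiplier rule in set-valued optimization", **SIAM Journal on Optimization**, 10, 331-344.

HIERONYMI, P. and C. MILLER (2020): "Metric dimensions and tameness in expansions of the real field", **Transactions of the American Mathematical Society**, 373, 849-874.

JAHN, J. and R. RAUH (1997): "Contingent epiderivatives and set-valued optimization", **Mathematical Methods of Operations Research**, 46, 193-211.

KLEE, V. (1959): "Some characterizations of convex polyhedra", **Acta Mathematica**, 102, 79-107.

LINDENSTRAUSS, J. and L. TZAFRIRI (1977): "Classical Banach Spaces I", Springer, Berlin.

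MANGASARIAN, O.L. (1979): "Uniqueness of solution in linear programming", **Linear Algebra and its Applications**, 25, 151-162.

MAÑÉ, R. (1981): "On the dimension of the compact invariant sets of certain non-linear maps", **Lecture Notes in Mathematics**, 898, 230-242.

PHELPS, R.R. (1993): "Convex Functions, Monotone Operators and Differentiability", 2nd edition, Springer, Berlin.

RODRÍGUEZ-MARÍN, L. and M. ALONSO: "Pseudoconvexity in set-valued optimization".

SAKS, S. (1937): "Theory of the Integral", 2nd edition, Monografie Matematyczne, Warsaw.
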